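# On Unconditional Computational Separations Between Multimodal and Unimodal Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer (ICML '24) separates multimodal from unimodal learning on average under a cryptographic assumption, and shows that super-polynomial separations yield key agreement. This suggests that large computational advantages are confined to cryptographic data. We show that no assumption is needed once memory is counted, and we determine how large the advantage can then be.

In Karchmer's model, for $s\le d\le 2^{\sqrt s}$, we construct a noiseless binary classification task on $O(d)$-bit inputs whose second modality is one bit, independent of the concept. With this bit, the task is learned exactly in polynomial time and $O(s)$ memory. Without it, even weak learning needs $\Omega(sd)$ memory or $2^{\Omega(\sqrt s)}$ samples. No task has an asymptotically larger memory gap, and the exponent $\sqrt s$ is optimal for weak learning. The case $s=d$ also occurs in a simple setting: learning a parity over a mixture of random subspaces, with or without cluster labels. Our main tool is a new memory lower bound for detecting a function of bounded independence that is planted in a small fraction of a stream.

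## 1 Introduction

A second view of the data can make a concept easier to learn even when it carries no information about that concept. Lu (2023, 2024) began a formal study of the benefits of multimodal data, and gave a worst-case computational separation based on NP-hardness. Karchmer (2024) moved to the average case, where the connection between the modalities and the concept are drawn from independent priors. He obtained a separation from low-noise LPN. He also proved that every efficiently samplable super-polynomial separation with binary labels gives a key agreement protocol, and argued that such advantages should therefore be rare in practice.

His second theorem rules out removing the assumption from the first without proving $\mathsf P\ne\mathsf{NP}$. However, it concerns learners that can store everything they see. For learners that cannot, the following question remains.

> *Can a second modality give a large computational advantage without any cryptography, and if so, how large?*

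We keep Karchmer's model of tasks and use the one-pass model of bounded-memory learning (Raz, 2016). Our first result is an unconditional separation.

**Theorem 1.1 (Informal).** *For $s\le d\le2^{\sqrt s}$, there is an efficiently samplable task with $O(d)$-bit inputs, noiseless binary labels and a one-bit second modality, with the following properties. A bimodal learner recovers the concept in time $\mathrm{poly}(d)$ with $O(s)$ bits of memory. A unimodal learner with $o(sd)$ bits of memory and $2^{o(\sqrt s)}$ samples has advantage $2^{-\Omega(\sqrt s)}$ over guessing.*

For $s=d$, this is a gap between linear and quadratic memory. Equivalently, among learners with subquadratic memory, it is a gap in running time between $\mathrm{poly}(d)$ and $2^{\Omega(\sqrt d)}$. For $s=\Theta(\log^4d)$, the bimodal learner has polylogarithmic memory, while every polynomial-time unimodal learner needs more than $d$ bits.

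Our second result says that neither parameter can be improved by any task.

**Theorem 1.2 (Informal).** *Suppose a binary task on $d$-bit inputs has an accurate bimodal learner with $s$ bits of memory and $T$ samples. Then a unimodal learner nearly matches its accuracy with $O(sd)$ bits and $O(s)$ samples. Another has advantage $2^{-O(\sqrt s)}/\mathrm{poly}(T)$ with one bit and one sample.*

Karchmer, following Lu, asks whether separations can be natural. For memory, the quadratic gap already appears in a standard kind of data.

**Theorem 1.3 (Informal).** *Let inputs of dimension $O(n)$ come from a mixture of $O(n^2)$ random subspaces of dimension $\sqrt n$ and a uniform background, and let the label be a parity. With cluster labels at training time, the parity is learned in polynomial time and $O(n)$ memory. Without them, learning needs $\Omega(n^2)$ memory or $2^{\Omega(\sqrt n)}$ samples.*

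**Interpreting the theorems.** These advantages are purely computational: with unlimited memory, the second modality does not reduce the optimal expected error at any sample size (Section 2.3). The tasks are also not cryptographic, since Gaussian elimination solves them unimodally in polynomial time. Our results are thus consistent with Karchmer's theorem, but they show that its practical interpretation does not extend to learners with limited memory.

**On bounded-storage key agreement.** Key agreement against memory-bounded eavesdroppers exists unconditionally (Cachin and Maurer, 1997; Guan and Zhandry, 2019), so one might try to encode such a protocol as a task. The obstacle is that the responder in these protocols processes a long stream that the eavesdropper cannot store. A concept labels each input separately, and the learner sees that input in full.

### 1.1 The Main Ideas

**Theorems 1.1 and 1.3.** Learning a parity from uniform examples needs quadratic memory (Raz, 2016). Its restriction to a subspace of dimension $\ell=\sqrt s$ can be learned with only $O(s)$ bits. We mix examples from hidden $\ell$-dimensional subspaces into a uniform stream, and let the second modality point them out. The bimodal learner handles one subspace at a time and combines the answers.

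The difficulty is to show that the subspaces stay hidden from a unimodal learner with far more than $s$ bits. Such a learner has ample room to find a subspace, if only it knew which examples to keep. We prove the following general statement.

**Theorem 1.4 (Informal).** *Let $f$ be a $k$-wise independent function on a domain of size at least $2^k$. Consider samples $(u,b)$ with $u$ uniform, where $b=f(u)$ with probability $p$ and $b$ is otherwise uniform. Distinguishing them from uniform samples needs $1/(2p)-k$ bits of memory or $2^{\Omega(k)}$ samples, whatever the output length of $f$.*

To prove it, say that a memory state *remembers* a sample if reading that sample multiplied the probability of reaching the state by more than $8$. A typical state of an $S$-bit program remembers $O(S)$ samples on average, and each of these is planted with probability $p$. When $pS$ is small, chains of remembered planted samples die out geometrically. The remaining samples have almost no effect, by pairwise independence. So the program's posterior on $f$ is dominated, up to a small error, by a mixture of distributions that each fix at most $k$ values.

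**Theorem 1.2.** The memory bound is Occam's razor (Blumer et al., 1987). For the second bound, we show that low-memory learnability forces two random concepts to be correlated. A unimodal learner can use this correlation without knowing the input distribution.

### 1.2 Related Work

Bimodal learning coincides with learning using privileged information (Vapnik and Vashist, 2009). The computational separations of Lu (2024) and Karchmer (2024) are conditional, as are those of Bokov et al. (2026) for privileged information extracted by a quantum computer. To our knowledge, no unconditional computational separation was known in Karchmer's model.

Our planted distribution is a form of *learning subspace with noise*, which Dodis et al. (2009) and Chen et al. (2025) use as a cryptographic assumption. The closest memory lower bounds are the following two.

- Garg, Kothari and Raz (2020) treat a noiseless subspace. Their bound is quadratic in its dimension, which is the memory our bimodal learner already uses.
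- Garg, Kothari, Liu and Raz (2021) prove an $\Omega(\ell^2/p)$ bound for noisy parity, the case of one output bit. For that case their bound is stronger than ours. We need $d\gg\log(1/p)$ output bits that are planted together. A hybrid over the bits fails, because the first few reveal which samples are planted.

Other memory bounds concern mixture models (Brown et al., 2022), planted structures (Garg et al., 2026) and noisy labels (arXiv:2612.50783). We know of none that gives Theorem 1.4. Our proof borrows from Raz (2016, 2017) the ideas of truncating the computation and describing posteriors by restrictions. Bounded independence with noise is also known to fool branching programs (Forbes and Kelley, 2018), but there the independence exceeds the memory, whereas ours is far below it.

We use the lower bound of Garg, Raz and Tal (2018) as a black box. The second half of Theorem 1.2 is an average-case adaptation of the bound on statistical query dimension by Gonen et al. (2020).

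## 2 Technical Overview

### 2.1 Average-case Bimodal Learning

We follow Karchmer (2024). The modalities $\mathcal X,\mathcal Y$ are finite sets and labels are bits. A *task* is a triple $\mu=(\chi,\eta,\zeta)$, where:

- $\chi$ is a distribution on $\mathcal X$;
- $\eta$ is a distribution over probabilistic maps $\phi$ from $\mathcal X$ to $\mathcal Y$, called *connections*;
- $\zeta$ is a distribution over probabilistic maps $\psi$ from $\mathcal Y$ to $\{0,1\}$, called *concepts*.

We take all distributions to be finitely supported, with rational probabilities. The maps $\phi\sim\eta$ and $\psi\sim\zeta$ are drawn once, independently. Each sample is then generated by $x\sim\chi$, $y\sim\phi[x]$, $z\sim\psi[y]$. For a hypothesis $h:\mathcal Y\to\{0,1\}$, let
$$\mathrm{err}(h)=\Pr[h(y)\ne z\mid\phi,\psi],\qquad \mathrm{cor}(h)=1-2\,\mathrm{err}(h).$$
The definitions for hypotheses on $\mathcal X$ are analogous.

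### 2.2 Learning with Bounded Memory

An *$(S,T)$-program* has at most $2^S$ states, including a start state, and reads at most $T$ samples. An arbitrary function $\tau_t$ maps the current state and the $t$-th sample to the next state. The output is an arbitrary function of the last state. An *$(S,T)$-learner* is a distribution over such programs, independent of $\phi$ and $\psi$. Thus randomness and computation within a step are free.

A *bimodal* learner reads triples $(x,y,z)$ and outputs a hypothesis on $\mathcal Y$. A *$\mathcal Y$-learner* reads only $(y,z)$. An *$\mathcal X$-learner* reads only $(x,z)$ and outputs a hypothesis on $\mathcal X$.

As in Karchmer's definition, one parameter governs the number of samples, the advantage and the success probability.

**Definition 2.1.** A task is *$(S,t)$-hard* if every $(S,t)$-learner of either unimodal type satisfies $\Pr[\mathrm{err}(h)\le 1/2-1/t]\le1/t$.

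The bimodal learners that we construct are ordinary uniform algorithms, and their stated memory includes all workspace.

### 2.3 What a Second Modality Cannot Do

First, it gives no statistical advantage in expected error. The likelihood of the samples is a function of $(\phi,(x_i,y_i)_i)$ times a function of $(\psi,(y_i,z_i)_i)$. So $\phi$ and $\psi$ remain independent under the posterior, and the posterior of $\psi$ does not involve the $x_i$. The Bayes-optimal hypothesis is the posterior majority of $\psi[y]$, which a $\mathcal Y$-learner with unlimited memory can compute.

Second, it gives no memory advantage when $\eta$ is a point mass, as it is in Karchmer's construction. A $\mathcal Y$-learner can then draw $x$ from its conditional distribution given $y$ and run the bimodal learner. A separation must therefore hide the connection.

### 2.4 Hardness Under a Fixed Distribution

A matrix $M:\Omega\times W\to\{\pm1\}$ defines a learning problem: $w\in W$ is uniform, and the samples are $(\omega,M(\omega,w))$ for uniform $\omega\in\Omega$. By repeating rows, we may give $\omega$ any rational distribution. We use the following case of the two-source extractor theorem of Garg, Raz and Tal (2018).

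**Theorem 2.2 (Garg, Raz and Tal).** *There is $c_1>0$ such that the following holds for all sufficiently large integers $r$ and all integers $\kappa\ge r$. Suppose every submatrix of $M$ with at least a $2^{-\kappa}$ fraction of the rows and a $2^{-r}$ fraction of the columns has average at most $2^{-r}$ in absolute value. Then every $(c_1\kappa r,2^{c_1r})$-program outputs $w$ with probability at most $2^{-c_1r}$.*

We need a version for prediction. Write $M_w=M(\cdot,w)$ and $\langle H,H'\rangle=\mathbb E_\omega[H(\omega)H'(\omega)]$.

**Lemma 2.3.** *There is $c_0>0$ such that the following holds for all sufficiently large $a$ and all integers $1\le q\le2^{c_0a}$. Suppose $|W|\ge2^a$ and*
$$\mathbb E_\omega\Big(\sum_wg_wM(\omega,w)\Big)^{2q}\le\big(2q\|g\|_2^2\big)^q\qquad\text{for all }g\in\mathbb R^W.\tag{1}$$
*Then every $(c_0qa^2,2^{c_0a})$-learner that outputs a function $H:\Omega\to\{\pm1\}$ satisfies $\mathbb E\langle H,M_w\rangle^2\le2^{-c_0a}$.*

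*Proof.* See Appendix A. ∎

## 3 Unconditional Separation

### 3.1 Construction of the Task

Let $\ell$ and $d$ be powers of two with $\ell^2\le d\le2^\ell$, and set
$$s=\ell^2,\qquad q=d/s,\qquad p=\frac1{4sd}.$$
Identify $\mathbb F_{2^s}$ linearly with $\mathbb F_2^s$, and define
$$\mathrm{Enc}(w)=(w,w^3,\dots,w^{2q-1})\in\mathbb F_2^d.$$
For $i\in[\ell]$, let $E_i\in\mathbb F_2^{d\times\ell}$ have the unit vectors $e_{(i-1)\ell+1},\dots,e_{i\ell}$ as columns. Then $E_i^{\mathsf T}\mathrm{Enc}(w)$ is the $i$-th block of $\ell$ bits of $w$.

Let $\mathcal X=\{0,1\}$ and $\mathcal Y=[\ell]^2\times\mathbb F_2^\ell\times\mathbb F_2^d$, so that $|\mathcal Y|\le2^{2d}$. The task $\mu$ is as follows.

- $\chi$: output $x=1$ with probability $p$, and $x=0$ otherwise.
- $\eta$: draw matrices $A_{ij}\in\mathbb F_2^{d\times\ell}$ for $i,j\in[\ell]$, uniformly subject to $\sum_jA_{ij}=E_i$ for each $i$. The map $\phi[x]$ outputs $(i,j,v,b)$ with $(i,j,v)$ uniform. If $x=1$ then $b=A_{ij}v$, and if $x=0$ then $b$ is uniform.
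- $\zeta$: draw a uniform nonzero $w\in\mathbb F_{2^s}$, and let $\psi[(i,j,v,b)]=\mathrm{Enc}(w)\cdot b$.

All three are samplable in time $\mathrm{poly}(d)$. When $d=s$, the concept is an ordinary parity.

**Theorem 3.1 (Separation).** *There is $c>0$ such that, for all sufficiently large $\ell$ and all $d$ as above:*

1. *A bimodal algorithm recovers $w$ with probability at least $1-2^{-\ell}$, using $O(s)$ bits of memory, $16s^4d$ samples and $\mathrm{poly}(d)$ time.*
2. *The task $\mu$ is $(csd,2^{c\sqrt s})$-hard.*

*Proof.* Part 1 is Theorem 3.2. For part 2, let $t=2^{c\ell}$. Theorem 3.3 gives $\mathbb E\,\mathrm{cor}(h)^2\le t^{-3}$, so Markov's inequality gives $\Pr[\mathrm{cor}(h)\ge2/t]\le1/t$. ∎

### 3.2 A Low-Memory Multimodal Learning Algorithm

**Algorithm 1.**

1. Set $w'_1=\dots=w'_\ell=0\in\mathbb F_2^\ell$.
2. For each $(i,j)\in[\ell]^2$:
   - Read $16s^3d$ samples. Store $(v,z)$ whenever $x=1$, the indices are $(i,j)$, and $v$ is outside the span of the stored vectors.
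   - If fewer than $\ell$ pairs were stored, abort. Otherwise solve the equations $a\cdot v=z$ for $a\in\mathbb F_2^\ell$.
   - Add $a$ to $w'_i$ and erase the stored pairs.
3. Output $w'=(w'_1,\dots,w'_\ell)$, which describes the hypothesis $(i,j,v,b)\mapsto\mathrm{Enc}(w')\cdot b$.

**Theorem 3.2.** *For large $\ell$, Algorithm 1 outputs $w$ with probability at least $1-2^{-\ell}$, within the resources stated in Theorem 3.1.*

*Proof.* The algorithm stores $w'$, at most $\ell$ equations of $\ell+1$ bits, and counters of $O(\ell)$ bits. Gaussian elimination can be done in place. This gives the resource bounds.

A stored pair satisfies $z=(A_{ij}^{\mathsf T}\mathrm{Enc}(w))\cdot v$. Hence, if no round aborts,
$$w'_i=\sum_jA_{ij}^{\mathsf T}\mathrm{Enc}(w)=E_i^{\mathsf T}\mathrm{Enc}(w)$$
for every $i$, and so $w'=w$.

While fewer than $\ell$ pairs are stored, each sample is stored with probability at least $p/(2s)=1/(8s^2d)$. Split each round into $\ell$ windows of $16\ell s^2d$ samples. A window that starts with fewer than $\ell$ pairs adds none with probability at most $e^{-2\ell}$. There are $\ell^3$ windows, and $\ell^3e^{-2\ell}\le2^{-\ell}$. ∎

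### 3.3 A Lower Bound for Unimodal Learning

**Theorem 3.3.** *Let $c=\min\{c_0/2,1/30\}$. For large $\ell$, every unimodal $(csd,2^{c\ell})$-learner for $\mu$ satisfies $\mathbb E\,\mathrm{cor}(h)^2\le2^{-\ell/8}$.*

We first state Theorem 1.4 formally. Let $P$ be a distribution on functions $f:\mathcal U\to\mathcal B$ between finite sets. A *restriction of size $j$* is a list $\rho$ of $j$ conditions $f(u)=b$ that hold together with positive probability. Write $P_\rho$ for $P$ conditioned on $\rho$.

**Definition 3.4.** For $\delta\in[0,1]$, the distribution $P$ is *$(k,\delta)$-independent* if the following holds for every restriction $\rho$ of size at most $k$. For all but a $\delta$ fraction of the pairs $(u,u')\in\mathcal U^2$, the pair $(f(u),f(u'))$ is uniform on $\mathcal B^2$ under $P_\rho$.

The *uniform stream* consists of independent uniform elements of $\mathcal U\times\mathcal B$. The *$p$-planted stream* draws $f\sim P$ once. Then, independently in each sample of a uniform stream, it replaces $b$ by $f(u)$ with probability $p$.

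**Theorem 3.5 (Planted functions are hidden).** *Let $P$ be $(k,\delta)$-independent, let $S,k\ge1$, and suppose $p(S+k)\le1/2$. The acceptance probabilities of any $(S,T)$-program on the uniform and $p$-planted streams differ by at most*
$$2T^3\big(\sqrt\delta+2^{-k}\big).$$

*Proof.* See Appendix B. ∎

**Corollary 3.6.** *Let $\ell\ge6$ be even. Let $(A_\iota)_{\iota\in I}$ be random matrices in $\mathbb F_2^{d\times\ell}$, any $\ell-1$ or fewer of which are independent and uniform. Let $f(\iota,v)=A_\iota v$. If $S\ge1$ and $p(S+\ell/2)\le1/2$, then an $(S,T)$-program distinguishes the two streams with advantage at most $6T^32^{-\ell/4}$.*

*Proof.* Take $k=\ell/2$. Given a restriction of size at most $k$, let $V$ be the span of its vectors $v$. Uniform $v,v'$ are linearly independent modulo $V$ except with probability $2^{k-\ell}+2^{k+1-\ell}=3\cdot2^{-\ell/2}$.

Fix such $v,v'$ and any $\iota,\iota'$. Together with the restriction they involve at most $k+2\le\ell-1$ matrices, which are independent and uniform. The restriction concerns only the values of these matrices on $V$, so $(A_\iota v,A_{\iota'}v')$ remains uniform. Apply Theorem 3.5 with $\delta=3\cdot2^{-\ell/2}$. ∎

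*Proof of Theorem 3.3.* Consider first an $\mathcal X$-learner. Given $x=0$, the label is uniform because $\mathrm{Enc}(w)\ne0$. Given $x=1$ and $(i,j)$, it is uniform unless $A_{ij}^{\mathsf T}\mathrm{Enc}(w)=0$, which has probability $2^{-\ell}$. Hence $\mathbb E\max_h|\mathrm{cor}(h)|\le2^{-\ell}$.

Now consider a $\mathcal Y$-learner, and let $t=2^{c\ell}$. Define an *ideal experiment* in which $y$ is uniform, both in training and in the definition of $\mathrm{cor}$.

Any $2q$ distinct vectors $\mathrm{Enc}(w)$ with $w\ne0$ are linearly independent over $\mathbb F_2$, by the usual BCH argument. Indeed, suppose $\sum_{w\in J}w^e=0$ for all odd $e<2q$. Squaring extends this to all $1\le e\le2q$. The Vandermonde determinant rules this out when $1\le|J|\le2q$.

So for uniform $y$, the signs $M(y,w)=(-1)^{\mathrm{Enc}(w)\cdot b}$ are uniform and $2q$-wise independent. The left side of (1) therefore equals the same moment for fully independent signs, which is at most $(2q-1)!!\,\|g\|_2^{2q}$. Lemma 2.3 applies with $a=s-1$, because $csd\le c_0q(s-1)^2$. It gives
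$$\mathbb E_{\rm ideal}\,\mathrm{cor}(h)^2\le2^{-c_0(s-1)}.\tag{2}$$

To compare the experiments, fix $w$ and the learner's program, and define a tester for unlabelled streams. It labels each sample using $w$ and runs the program to obtain $h$. It then reads two more samples, and accepts if $h$ is right on both or wrong on both. This is a $(csd+1,t+2)$-program. On either stream it accepts with probability $(1+\mathbb E\,\mathrm{cor}(h)^2)/2$.

The inputs $y$ of $\mu$ form the $p$-planted stream of Corollary 3.6, independently of $w$. Also $p(csd+1+\ell/2)\le1/2$. Averaging over $w$ and the program, we get
$$\mathbb E\,\mathrm{cor}(h)^2\le2^{-c_0(s-1)}+12(t+2)^32^{-\ell/4}\le2^{-\ell/8},\tag{3}$$
since $t^3\le2^{\ell/10}$ and $\ell$ is large. ∎

## 4 Limits on Every Separation

In this section $\mu$ is an arbitrary task with binary labels. We show first that the memory bound $\Omega(sd)$ is the largest possible.

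**Theorem 4.1 (Optimality of the memory gap).** *Let $|\mathcal Y|\le2^d$ and $\epsilon,\gamma\in(0,1)$. Suppose a bimodal learner with $S$ bits of memory has error at most $\alpha$ with probability $\beta$. Let $m=\lceil2(S+1+\log_2(1/\gamma))/\epsilon^2\rceil$. Then a $\mathcal Y$-learner with $m$ samples and $m(d+1)$ bits has error at most $\alpha+\epsilon$ with probability at least $\beta-\gamma$.*

*Proof.* Draw a program from the bimodal learner. It has at most $2^S$ possible outputs, and with probability at least $\beta$ one of them has error at most $\alpha$. Store $m$ samples and choose the output with least empirical error. By Hoeffding's inequality, all empirical errors are accurate to within $\epsilon/2$, except with probability $2^{S+1}e^{-m\epsilon^2/2}\le\gamma$. ∎

Next we bound the parameter $t$ in Definition 2.1.

**Theorem 4.2 (Optimality of the exponent).** *There is a constant $C$ such that the following holds for $S,T\ge1$ and $\gamma>0$. If a bimodal $(S,T)$-learner has $\mathbb E\,\mathrm{cor}(h)^2\ge\gamma$, then a $\mathcal Y$-learner with one bit and one sample has*
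$$\mathbb E\,\mathrm{cor}(h)\ge\theta:=(\gamma/T)^C\,2^{-C\sqrt S}.$$
*In particular, the task is not $(1,t)$-hard for any $t\ge4/\theta$.*

*Proof.* Let $\bar\psi(y)=\mathbb E(-1)^{\psi[y]}$, and define
$$\Gamma(\phi)=\mathbb E_{\psi,\psi'\sim\zeta}\Big(\mathbb E\big[\bar\psi(y)\bar\psi'(y)\mid\phi\big]\Big)^2.$$

The $\mathcal Y$-learner draws $\psi'\sim\zeta$, and a function $g$ with $g(y)\sim\psi'[y]$ for every $y$. It reads one sample, and outputs $g$ if $g(y)=z$ and $1-g$ otherwise. Its expected correlation is $\mathbb E\,\mathrm{cor}(g)^2$, which is at least $\mathbb E\,\Gamma(\phi)$ by Jensen's inequality.

Choose an integer $a=O(\sqrt S+\log(T/\gamma))$, large enough for Lemma 2.3, such that
$$S\le c_0a^2,\qquad T\le2^{c_0a},\qquad2^{-a}+2^{-c_0a}\le\gamma/2.$$
Let $N=2^a$. We claim that the bimodal learner has $\mathbb E[\mathrm{cor}(h)^2\mid\phi]\le\gamma/2$ whenever $\Gamma(\phi)\le N^{-3}$.

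Fix such a $\phi$. Draw $\psi_1,\dots,\psi_N\sim\zeta$ independently, and take the concept to be $\psi_w$ for uniform $w\in[N]$. This does not change its distribution. Let a row be $\omega=(x,y,z_1,\dots,z_N)$, where $x\sim\chi$, $y\sim\phi[x]$, and the $z_i\sim\psi_i[y]$ are independent given $y$. Set $M(\omega,w)=(-1)^{z_w}$. The bimodal learner is then a learner for $M$, and $\mathrm{cor}(h)=\langle H,M_w\rangle$ for $H(\omega)=(-1)^{h(y)}$.

The Gram matrix $G$ of the columns of $M$ has unit diagonal, and
$$\mathbb E\|G-I\|_F^2\le N^2\,\Gamma(\phi)\le1/N.$$
Except with probability $2^{-a}$, its operator norm is therefore at most $2$. This is condition (1) with $q=1$, so Lemma 2.3 proves the claim.

It follows that $\Gamma(\phi)>N^{-3}$ with probability at least $\gamma/2$. Hence $\mathbb E\,\Gamma(\phi)\ge\gamma2^{-3a-1}\ge\theta$ for a suitable $C$. Finally, $\mathbb E\,\mathrm{cor}(h)\ge\theta$ implies that $\mathrm{err}(h)\le1/2-\theta/4$ with probability at least $\theta/2$. ∎

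Thus, on $O(d)$-bit inputs, no task with a bimodal learner as good as Algorithm 1 is hard for memory $\omega(sd)$ with $t=2^{\Omega(\sqrt s)}$. Nor is any such task hard for $t=2^{\omega(\sqrt s)}$.

## 5 A Separation from Cluster Labels

The linear relation among the matrices in Section 3 is not needed for a quadratic gap. Let $\ell$ be a power of two, $n=\ell^2$ and $K=4n^2$. Define a task $\mu'$ as follows.

- $\chi$: output $x=0$ with probability $1/2$, and otherwise a uniform $x\in[K]$.
- $\eta$: draw independent uniform $A_1,\dots,A_K\in\mathbb F_2^{n\times\ell}$. The map $\phi[x]$ outputs $(v,b)$ with $v\in\mathbb F_2^\ell$ uniform. If $x\ne0$ then $b=A_xv$, and if $x=0$ then $b$ is uniform.
- $\zeta$: draw a uniform nonzero $w\in\mathbb F_2^n$, and let $\psi[(v,b)]=w\cdot b$.

**Theorem 5.1.** *For large $\ell$, a bimodal algorithm recovers $w$ with probability at least $1-2^{-\ell}$, in $\mathrm{poly}(n)$ time and $O(n)$ bits of memory. The task $\mu'$ is $(cn^2,2^{c\sqrt n})$-hard.*

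*Proof.* We begin with the algorithm. As in Algorithm 1, the learner can wait for $\ell$ samples from a chosen cluster $x$ with linearly independent vectors $v$. By storing the pairs $(v,z)$, it finds $A_x^{\mathsf T}w$. By storing $(v,b_i)$ instead, it finds row $i$ of $A_x$. Each such call uses $O(n)$ bits and, with $\mathrm{poly}(n)$ samples, fails with probability at most $2^{-n}$.

Take a group of $\ell$ clusters and stack their matrices $A_x^{\mathsf T}$ into a uniform $n\times n$ matrix $B$. The learner can store $Bw$. It cannot store $B$, but it can recompute any entry, so it can multiply $B$ by a vector in $O(n)$ space. This suffices for the method of Wiedemann (1986), which we recall.

The minimal polynomial $m(X)$ of $B$ is the least common multiple of the minimal polynomials of the $n^2$ sequences $((B^e)_{ij})_{e\ge0}$. The first $2n$ terms of each sequence are obtained by repeated matrix-vector products. They determine its minimal polynomial through the Berlekamp–Massey algorithm (Massey, 1969). That algorithm and the running least common multiple both use $O(n)$ bits. The matrix $B$ is invertible exactly when $m(X)=1+Xm_1(X)$ for some polynomial $m_1$. In that case $w=m_1(B)(Bw)$, which Horner's rule computes in $O(n)$ space.

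A uniform matrix is invertible with probability greater than $1/4$. Trying $4\ell$ disjoint groups therefore fails with probability at most $(3/4)^{4\ell}+\mathrm{poly}(n)2^{-n}\le2^{-\ell}$.

We turn to hardness. The argument for $\mathcal X$-learners, the bound (2) and the tester are as in Theorem 3.3, with $s=d=n$. It remains to compare the input stream with the uniform stream.

Let $U$ be the uniform distribution, and let $D_x$ be the distribution of cluster $x$. In hybrid $j$, the matrices are drawn once and the samples are independent with law
$$\Big(1-\frac j{2K}\Big)U+\frac1{2K}\sum_{x\le j}D_x.$$
Hybrid $0$ is uniform and hybrid $K$ is the real stream. Define
$$D'_j=\frac{K-j+1}K\,U+\frac1K\sum_{x<j}D_x.$$
Consider replacing each sample of a stream, with probability $1/2$, by a draw from $D'_j$. This turns the uniform stream into hybrid $j-1$. It turns the $(1/K)$-planted stream of $v\mapsto A_jv$ into hybrid $j$.

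The replacement uses only randomness independent of $A_j$. That randomness can be fixed, so it costs no memory. Since $(cn^2+1+\ell/2)/K\le1/2$, Corollary 3.6 applies to each pair of consecutive hybrids. The second term of (3) is multiplied by $K=4\ell^4$, and the total is still at most $2^{-\ell/8}$ for large $\ell$. Markov's inequality finishes the proof as before. ∎

## 6 Conclusion

A modality with no statistical value can reduce the memory needed for learning by a factor proportional to the input length, and no larger factor is possible at constant accuracy. For learners whose memory lies within this gap, the modality can give a super-polynomial saving in time. Such advantages need no cryptographic hardness. It is enough that the second modality tells the learner which examples belong together.

**Future work.** Our lower bounds are for one pass, and it would be useful to extend Theorem 3.5 to several passes. Theorem 4.2 settles the exponent for weak learning only. We do not know whether some other task forces low-memory unimodal learners to use $2^{\omega(\sqrt s)}$ samples for a *constant* advantage. A version of Theorem 5.1 for real-valued data would bring the result closer to practice.

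## Appendix A: Proof of Lemma 2.3

Let $c_0=\min\{c_1,1\}/100$, $r=\lfloor a/8\rfloor$ and $\kappa=qr$. Take a submatrix as in Theorem 2.2, with column set $W'$ and average $\Delta$. The vector $g=\mathbf 1_{W'}/|W'|$ has $\|g\|_2^2\le2^{r-a}$. By Jensen's inequality and (1),
$$\Delta^{2q}\le2^{qr}\big(2q\,2^{r-a}\big)^q.$$
Since $2q\le2^{a/2}$, this gives $\Delta^2\le2q\,2^{2r-a}\le2^{-2r}$. So $M$ satisfies the hypothesis of Theorem 2.2. The learner meets its resource bounds, since $c_0qa^2\le c_1\kappa r$ and $c_0a\le c_1r$.

Given the output $H$, now let $g_{w'}=\langle H,M_{w'}\rangle$. By Hölder's inequality and (1),
$$\|g\|_2^2=\Big\langle H,\sum_{w'}g_{w'}M_{w'}\Big\rangle\le\sqrt{2q}\,\|g\|_2.$$
Thus $\|g\|_2^2\le2q$. The learner can therefore replace $H$ by a random guess that equals each $w'$ with probability at least $g_{w'}^2/(2q)$. Applying Theorem 2.2 to each fixing of the randomness gives
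$$\mathbb E\,g_w^2\le2q\,2^{-c_1r}\le2^{-c_0a}.\qquad∎$$

## Appendix B: Proof of Theorem 3.5

Fix the program, and note that $p\le1/4$. Let $\sigma_t$ be its state after $t$ samples, and let $\pi_t$ be the law of $\sigma_t$ on the uniform stream. For $g:\mathcal U\times\mathcal B\to\mathbb R$, write
$$\overline g=\mathbb E_{u,b}\,g(u,b),\qquad g[f]=\mathbb E_u\,g(u,f(u)).$$
Given $f$, the mean of $g$ on one sample of the planted stream is $\overline g+p(g[f]-\overline g)$.

Call $u$ *free* for $\rho$ if $f(u)$ is uniform under $P_\rho$. By Definition 3.4, if $\rho$ has size at most $k$, then at most a $\delta$ fraction of $\mathcal U$ is not free.

### B.1 Two Estimates

**Lemma B.1.** *If $0\le g\le D$ and $\rho$ has size at most $k$, then $\mathbb E_{f\sim P_\rho}\big|g[f]-\overline g\big|\le D\sqrt\delta$.*

*Proof.* Let $\tilde g(u,b)=g(u,b)-\mathbb E_{b'}g(u,b')$. Then
$$\mathbb E_f\big(g[f]-\overline g\big)^2=\mathbb E_{u,u'}\,\mathbb E_f\big[\tilde g(u,f(u))\,\tilde g(u',f(u'))\big].$$
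The inner expectation is zero when $(f(u),f(u'))$ is uniform, and is at most $D^2$ otherwise. Apply Cauchy–Schwarz. ∎

Fix a time $m\le T$. For $t\le m$, let $\beta_t(\alpha,\sigma)$ be the probability of moving from state $\alpha$ at time $t$ to state $\sigma$ at time $m$ on uniform samples. For $1\le t\le m$, define $R=R_{t,\alpha,\sigma}$ by
$$\beta_t(\tau_t(\alpha,y),\sigma)=\beta_{t-1}(\alpha,\sigma)\,R(y).\tag{4}$$
If $\beta_{t-1}(\alpha,\sigma)=0$, then the left side is zero for every $y$, and we set $R\equiv1$. In all cases $\overline R=1$. Write $R=R^-+R^+$, where $R^+=R\cdot\mathbf 1[R>8]$. The part $R^+$ corresponds to the samples that $\sigma$ remembers.

**Lemma B.2.** *For every state $\sigma$, with the convention $0\ln(1/0)=0$,*
$$\sum_{t=1}^m\sum_\alpha\pi_{t-1}(\alpha)\,\beta_{t-1}(\alpha,\sigma)\,\overline{R^+_{t,\alpha,\sigma}}\ \le\ \pi_m(\sigma)\ln\frac1{\pi_m(\sigma)}.$$

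*Proof.* If $\pi_m(\sigma)=0$, both sides vanish. Otherwise, condition the uniform stream on $\sigma_m=\sigma$. Then $\sigma_{t-1}=\alpha$ with probability $\pi_{t-1}(\alpha)\beta_{t-1}(\alpha,\sigma)/\pi_m(\sigma)$. Given this, the sample $y_t$ has density $R_{t,\alpha,\sigma}$ with respect to the uniform distribution.

By (4), the product $\prod_tR_{t,\sigma_{t-1},\sigma}(y_t)$ telescopes to $1/\pi_m(\sigma)$. Taking logarithms and expectations gives the statement, as an equality, with $\overline{R\ln R}$ in place of $\overline{R^+}$. Finally, $\xi\ln\xi-\xi+1\ge\xi\,\mathbf 1[\xi>8]$ for all $\xi\ge0$. Since $\overline R=1$, this yields $\overline{R\ln R}\ge\overline{R^+}$. ∎

### B.2 Controlling the Posterior

Let $\mathcal C_j$ be the set of measures $\sum_\rho c_\rho P_\rho$, where $\rho$ ranges over restrictions of size $j$, $c_\rho\ge0$ and $\sum_\rho c_\rho\le1$. This set is convex and contains zero. Call a nonnegative measure $\lambda$ on pairs $(\sigma,f)$ *tame at time $t$* if, for every $\sigma$, there are $\nu_{\sigma,j}\in\mathcal C_j$ such that
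$$\lambda(\sigma,\cdot)\le\pi_t(\sigma)\sum_{j=0}^k2^{-j}\nu_{\sigma,j}.\tag{5}$$

Let $\lambda Q_t$ be the measure obtained from $\lambda$ by keeping $f$ and advancing the state by step $t$ of the planted stream. This operation is monotone and preserves mass. Let $\lambda_0$ be the joint law of the start state and $f\sim P$, which is tame at time $0$.

**Lemma B.3.** *Let $\varepsilon=5T\sqrt\delta+2^{1-k}$. There are measures $\lambda_1,\dots,\lambda_T$ such that $\lambda_t$ is tame at time $t$, $\lambda_t\le\lambda_{t-1}Q_t$, and $\lambda_{t-1}Q_t-\lambda_t$ has mass at most $\varepsilon$.*

*Proof.* Suppose $\lambda_0,\dots,\lambda_{m-1}$ have been constructed, and put $\lambda^*=\lambda_{m-1}Q_m$. We will bound $\lambda^*$ by a measure of the form on the right of (5), plus a nonnegative error of mass at most $\varepsilon$. We then take $\lambda_m$ to be the pointwise minimum of $\lambda^*$ and that first measure.

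Fix $(\sigma,f)$. Let $a_t=\sum_\alpha\lambda_t(\alpha,f)\beta_t(\alpha,\sigma)$ for $t<m$, and let $a_m=\lambda^*(\sigma,f)$. Then $a_0=\pi_m(\sigma)P(f)$. By the induction hypothesis and (4), for $1\le t\le m$,
$$a_t\le a_{t-1}+p\sum_\alpha\lambda_{t-1}(\alpha,f)\,\beta_{t-1}(\alpha,\sigma)\,\big(R_{t,\alpha,\sigma}[f]-1\big).$$
Sum over $t$ and use $\overline{R^-}\le1$. Dropping the subscripts of $R$, we obtain
$$\lambda^*(\sigma,f)\le\pi_m(\sigma)P(f)+p\sum_{t,\alpha}\lambda_{t-1}(\alpha,f)\,\beta_{t-1}(\alpha,\sigma)\Big(\big|R^-[f]-\overline{R^-}\big|+R^+[f]\Big).\tag{6}$$

The first term of (6) supplies the term $j=0$ of (5). The bracket is nonnegative, so we may replace each $\lambda_{t-1}(\alpha,\cdot)$ by its upper bound (5). That bound is a combination of measures $P_\rho$ of total weight at most $2\pi_{t-1}(\alpha)$, and it does not depend on $\sigma$. For each component $P_\rho$, split $R^+[f]=\mathbb E_uR^+(u,f(u))$ according to whether $u$ is free for $\rho$. This gives three kinds of terms.

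*Terms involving $R^-$.* We have $0\le R^-\le8$ and $\sum_\sigma\beta_{t-1}(\alpha,\sigma)=1$. By Lemma B.1, these terms have total mass at most $16pT\sqrt\delta\le4T\sqrt\delta$. We count them as error.

*Terms involving $R^+$ with $u$ not free.* By (4), for every $y$,
$$\sum_\sigma\beta_{t-1}(\alpha,\sigma)R^+_{t,\alpha,\sigma}(y)\le1.$$
These terms therefore have total mass at most $2pT\delta\le T\sqrt\delta$. We also count them as error.

*Terms involving $R^+$ with $u$ free.* Let $\rho+(u,b)$ be $\rho$ with the extra condition $f(u)=b$. For free $u$, we have $P_{\rho+(u,b)}(f)=|\mathcal B|\,P_\rho(f)\,\mathbf 1[f(u)=b]$. Therefore
$$P_\rho(f)\,\mathbb E_u\big[\mathbf 1[u\text{ free}]\,R^+(u,f(u))\big]=\mathbb E_{u,b}\big[\mathbf 1[u\text{ free}]\,R^+(u,b)\,P_{\rho+(u,b)}(f)\big].$$
If $\rho$ has size $j$, the right side lies in $\overline{R^+}\cdot\mathcal C_{j+1}$. Now sum over $t$, $\alpha$ and the restrictions of size $j$. By Lemma B.2, their contribution at state $\sigma$ lies in
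$$2^{-j}\,p\,\pi_m(\sigma)\ln\frac1{\pi_m(\sigma)}\cdot\mathcal C_{j+1}.\tag{7}$$
There are two cases.

- If $\pi_m(\sigma)\ge2^{-S-k}$, then $p\ln(1/\pi_m(\sigma))\le1/2$. So (7) is contained in $2^{-(j+1)}\pi_m(\sigma)\,\mathcal C_{j+1}$. For $j<k$, this supplies the term $j+1$ of (5). For $j=k$ we count it as error, with total mass at most $2^{-k-1}$ over all such $\sigma$.
- If $\pi_m(\sigma)<2^{-S-k}$, we count (7) as error for every $j$. There are at most $2^S$ such states, and $\xi\ln(1/\xi)$ is increasing on $[0,1/4]$. The total mass is at most $2p\cdot2^S\cdot2^{-S-k}(S+k)\le2^{-k}$.

The errors sum to at most $\varepsilon$. ∎

### B.3 Completing the Proof

Let $\Lambda_t$ be the true joint law of $(\sigma_t,f)$ on the planted stream. By Lemma B.3 and induction, $\lambda_t\le\Lambda_t$, and the difference has mass at most $T\varepsilon$.

In hybrid $t$, the first $t$ samples come from the planted stream and the rest are uniform. Let $g_{t,\alpha}(y)\in[0,1]$ be the probability of accepting from state $\tau_t(\alpha,y)$ at time $t$ when all later samples are uniform. The acceptance probabilities of hybrids $t$ and $t-1$ differ by
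$$p\sum_{\alpha,f}\Lambda_{t-1}(\alpha,f)\big(g_{t,\alpha}[f]-\overline{g_{t,\alpha}}\big).$$
Split $\Lambda_{t-1}$ into $\lambda_{t-1}$ and the remainder. By tameness and Lemma B.1, this difference is at most $p(2\sqrt\delta+T\varepsilon)$ in absolute value. Summing over $t$ and using $p\le1/4$, the advantage of the program is at most
$$\frac T4\Big(2\sqrt\delta+5T^2\sqrt\delta+2T\,2^{-k}\Big)\le2T^3\big(\sqrt\delta+2^{-k}\big).\qquad∎$$
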